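# Acceleration without error accumulation: variable KM-like algorithms for forward-backward mappings and split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be the forward-backward mapping of a solvable convex minimization problem in a Hilbert space, for example the CQ mapping of a consistent split feasibility problem. Suppose that $T$ is available only through arbitrary perturbations $T_n$. For every $\beta<2$ we construct $N$-step algorithms whose weighted root-mean-square residual is at most $O(N^{-\beta})$ plus a constant, independent of $N$, times the same mean of the perturbations. In infinite dimensions this is impossible for $\beta=2$. Consequently, each rate $N^{-\beta}$ with $\beta<2$ survives a sufficiently small constant relative error. For gradient and proximal mappings, acceleration survives every relative error $\sigma<1$: an algorithm of fractional order attains each exponent $\beta<1+\frac1\pi\arccos\sigma$. For affine gradient mappings it attains each $\beta<1+\frac2\pi\arccos\sigma$, and this threshold is optimal in infinite dimensions.

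**MSC:** 47H10; 47J25; 65K10; 90C25

**Keywords:** split feasibility problems; fixed point problems; perturbed algorithms; relative errors; acceleration

## 1 Introduction

Many reconstruction problems take the form of the *split feasibility problem* (SFP) of Censor and Elfving [1]:

$$\text{find } x\in C \text{ such that } Ax\in Q. \tag{1.1}$$

Here $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is a nonzero bounded linear operator. If (1.1) is consistent, its solutions are the fixed points of

$$T=P_C\bigl(I-\gamma A^*(I-P_Q)A\bigr),\qquad 0<\gamma<2/\|A\|^2, \tag{1.2}$$

the mapping iterated in Byrne's CQ algorithm [2].

Often only approximations $T_n$ of $T$ can be evaluated. Xu [3] proved weak convergence of the Krasnosel'skiĭ-Mann (KM) iteration under summable perturbations. Latif, Sahu and Ansari [4] set out to weaken this hypothesis. They introduced the variable KM-like algorithm

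$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\bigl[\alpha_nf_nx_n+(1-\alpha_n)T_nx_n\bigr] \tag{1.3}$$

and obtained strong convergence for (1.1) with summability required on one ball only. Rates for perturbed KM iterations were given by Bravo, Cominetti and Pavez-Signé [5].

Behind these results lies the question of how much perturbation is compatible with a given speed of convergence. The mappings in the feasibility applications of [4] are projected gradient steps of convex functions. For such mappings, plain iteration reduces the residual $\|x-Tx\|$ like $N^{-1}$ in $N$ steps. Accelerated methods reach $N^{-2}$ [6, 7], which is optimal [8].

Acceleration, however, is sensitive to errors. The standard analyses require errors that decay quickly [9, 10]. Bounded gradient errors need not accumulate in the function values on a bounded domain [11], whereas in the oracle model of [12] acceleration forces accumulation.

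The difficulty is clearest for relative errors,

$$\|T_nx_n-Tx_n\|\le\sigma\|x_n-Tx_n\|,\qquad 0\le\sigma<1. \tag{1.4}$$

Consider a gradient step of a smooth strongly convex function with condition number $\kappa$. For every fixed $\sigma<1$, gradient descent reaches accuracy $\varepsilon$ in $O(\kappa\ln\frac1\varepsilon)$ steps; see [13]. Accelerated methods under (1.4) were studied in [13–15]. The strongest guarantee we know is that of Vasin *et al.* [15]: $O(\kappa^{1/2+\tau}\ln\frac1\varepsilon)$ steps suffice if $\sigma\le\frac13\kappa^{\tau-1/2}$, where $0\le\tau\le\frac12$. For constant $\sigma$ this is no better than gradient descent. In the other direction, Vasin and Gasnikov [16] showed by potential theory that a fixed $\sigma>0$ excludes the full accelerated rate. The method of Monteiro and Svaiter [17] does allow a constant relative error, but it must be given a true approximate subgradient, which (1.4) does not supply.

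We consider algorithms with memory,

$$x_n=x_0-\sum_{i<n}h_{n,i}(x_i-T_ix_i),\qquad 0\le n<N, \tag{1.5}$$

and prove estimates of the form

$$\Bigl(\sum_{n<N}\pi_n\|x_n-Tx_n\|^2\Bigr)^{1/2}\le M\Bigl(\sum_{n<N}\pi_n\|T_nx_n-Tx_n\|^2\Bigr)^{1/2}+\frac{KR}{N^\beta}. \tag{1.6}$$

Here $R$ is the distance from $x_0$ to the fixed point set $F(T)$, which is always assumed nonempty. The real coefficients $h_{n,i}$ and the probability vector $\pi$ are fixed in advance. The constants $M$ and $K$ do not depend on $N$, and nothing is assumed about the $T_n$.

Section 2 contains preliminaries. Section 3 contains the convergence analysis and the applications to feasibility problems, and Section 4 gives numerical values. The main conclusions are the following.

(i) For forward-backward mappings, including (1.2), estimate (1.6) can be achieved for every $\beta<2$. In infinite dimensions it cannot be achieved for $\beta=2$.

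(ii) For these mappings, relative errors that tend to zero, however slowly, permit the rate $N^{-2+o(1)}$ for the best residual.

(iii) For smooth strongly convex functions and every $\tau>0$, the complexity $O(\kappa^{1/2+\tau}\ln\frac1\varepsilon)$ is attainable under a positive relative error that depends on $\tau$ but not on $\kappa$.

(iv) For gradient and proximal mappings and every $\sigma<1$, each exponent $\beta<1+\frac1\pi\arccos\sigma$ is attainable. For affine gradient mappings in infinite dimensions, the supremum of the attainable exponents is exactly $1+\frac2\pi\arccos\sigma$.

We do not determine the exact exponent for nonlinear mappings at a fixed $\sigma>0$.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space. We call (1.5) an *$N$-step scheme* and write

$$w_n=x_n-Tx_n,\qquad v_n=x_n-T_nx_n,\qquad e_n=v_n-w_n.$$

Only $v_n$ is observed. For a probability vector $\pi$ and vectors $u_n$, put

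$$\bar u=\sum\pi_nu_n,\qquad \|u\|_\pi^2=\sum\pi_n\|u_n\|^2,\qquad \operatorname{Var}(u)=\|u\|_\pi^2-\|\bar u\|^2.$$

**Definition 2.1** Let $\vartheta\ge0$. A nonexpansive mapping $T:H\to H$ is *$\vartheta$-proximal* if there is a proper lower semicontinuous convex function $\Phi$ such that

$$\Phi(y)\ge\Phi(Tx)+\langle x-Tx,y-Tx\rangle-\frac\vartheta2\|x-Tx\|^2\quad\text{for all }x,y\in H. \tag{2.1}$$

**Example 2.2** Let $\psi$ be convex with $L$-Lipschitz gradient, and let $\varphi$ be proper, lower semicontinuous and convex.

(a) Every proximal mapping is $0$-proximal. So is the *gradient mapping* $I-\gamma\nabla\psi$ with $0<\gamma\le1/L$. Indeed, $\gamma\psi$ is the Moreau envelope of a convex function [18, Theorem 2.1], so that $I-\gamma\nabla\psi$ is a proximal mapping.

(b) The *forward-backward mapping* $T=\operatorname{prox}_{\gamma\varphi}(I-\gamma\nabla\psi)$ with $0<\gamma\le2/L$ is $\gamma L$-proximal, and hence $2$-proximal. It is nonexpansive by the Baillon-Haddad theorem [18]. Inequality (2.1), with $\Phi=\gamma(\psi+\varphi)$, follows as in [19] from $x-Tx-\gamma\nabla\psi(x)\in\gamma\partial\varphi(Tx)$ and

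$$\psi(y)\ge\psi(Tx)+\langle\nabla\psi(x),y-Tx\rangle-\tfrac L2\|x-Tx\|^2.$$

If $T$ is $\vartheta$-proximal and $p\in F(T)$, then $p$ minimizes $\Phi$, and $\|x-Tx\|\le2\|x-p\|$ for all $x$. Let

$$\mathcal G(y,w)=\Phi(y)+\Phi^*(w)-\langle w,y\rangle\ge0$$

be the Fenchel-Young gap. Then (2.1) says that $\mathcal G(Tx,x-Tx)\le\frac\vartheta2\|x-Tx\|^2$.

**Lemma 2.3** *Let $w^*\in\partial\Phi(y^*)$ and $\tilde\Phi(y)=\Phi(y^*+y)-\Phi(y^*)-\langle w^*,y\rangle$. Then $\tilde\Phi\ge0$, $\tilde\Phi(0)=0$ and $\tilde\Phi^*\ge0$. The gap of $\tilde\Phi$ at $(y-y^*,w-w^*)$ equals $\mathcal G(y,w)$.*

*Proof* Use the subgradient inequality and the identity $\tilde\Phi^*(w-w^*)=\mathcal G(y^*,w)$. □

The next lemma is a version of the multiplier inequalities of Zames and Falb [20] and Willems and Brockett [21].

**Lemma 2.4** *Let $T$ satisfy* (2.1) *and let $w^*\in\partial\Phi(y^*)$. Let $(x_i)$ be a countable family taking finitely many values, and put $w_i=x_i-Tx_i$. Suppose that $(\Lambda_{ij})$ is absolutely summable, with nonpositive off-diagonal entries and nonnegative row and column sums. Then*

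$$\sum_{i,j}\Lambda_{ij}\langle w_i-w^*,Tx_j-y^*\rangle\ge-\frac\vartheta2\sum_i\Lambda_{ii}\|w_i\|^2.$$

*Proof* Put $y_i=Tx_i-y^*$ and $\phi_i=\tilde\Phi(y_i)\in[0,\infty)$. By (2.1),

$$\langle w_i-w^*,y_i-y_j\rangle\ge\phi_i-\phi_j-\tfrac\vartheta2\|w_i\|^2,\qquad \langle w_i-w^*,y_i\rangle\ge\phi_i-\tfrac\vartheta2\|w_i\|^2.$$

Multiply the first inequality by $-\Lambda_{ij}$ for $j\ne i$, multiply the second by the $i$th row sum, and add. The terms involving $\phi$ total $\sum_j\phi_j\sum_i\Lambda_{ij}\ge0$. □

## 3 Convergence analysis of accelerated variable KM-like algorithms

### 3.1 A nested algorithm

Fix $\alpha\in(0,10^{-3}]$ and put

$$q=1-\alpha,\qquad m=\lceil4\alpha^{-1}\ln\alpha^{-1}\rceil,\qquad t=q^m\le\alpha^4,\qquad \lambda_k=\alpha^{-2k}.$$

The numbers $\omega_n=\alpha q^{m-1-n}/(1-t)$, $0\le n<m$, sum to $1$.

We define procedures $\mathcal P_k(z,u)$ for $z,u\in H$. The procedure $\mathcal P_0(z,u)$ evaluates the next mapping $T_i$ at $z$ and returns $z-T_iz$. For $k\ge1$, the procedure $\mathcal P_k(z,u)$ sets $s_0=V_{-1}=u$ and $b_0=z-\lambda_ku$, computes

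$$\begin{cases}z_n=qb_n+\alpha(z-q\lambda_ks_n),\\ V_n=\mathcal P_{k-1}(z_n,V_{n-1}),\\ s_{n+1}=qs_n+\alpha V_n,\\ b_{n+1}=z_n-\lambda_{k-1}V_n,\end{cases}\qquad 0\le n<m, \tag{3.1}$$

and returns $\sum_n\omega_nV_n$.

Thus $\mathcal P_k$ makes $m^k$ evaluations. It returns the mean $\bar v$ of the observed residuals under the product weights $\pi=\omega^{\otimes k}$. By induction, every evaluation point is $z$ plus a fixed linear combination of $u$ and earlier observed residuals. Hence $\mathcal P_k(x_0,0)$ is a scheme.

The output approximates $(z-\operatorname{prox}_{\lambda_k\Phi}z)/\lambda_k$, and $u$ is a guess for it. One level of (3.1) is an accelerated proximal iteration in the spirit of [9, 17, 22]. The point of the construction is that each level is charged only for the *variance* of the errors at that level. These variances add up to the total variance, so the number of levels does not enter the estimate.

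**Theorem 3.1** *For every $\beta\in(1,2)$ there are constants $M,K$ with the following property. For each $N\ge1$ there are an $N$-step scheme and a probability vector $\pi$, depending only on $\beta$ and $N$, such that*

$$\|w\|_\pi\le M\|e\|_\pi+KRN^{-\beta}$$

*for every $2$-proximal $T$ with $F(T)\neq\emptyset$, every $x_0\in H$ and all mappings $T_n:H\to H$.*

For a call of $\mathcal P_k(z,u)$, with means taken under its weights $\pi$, define

$$g=\frac1{\lambda_k}\min_{y\in H}\Bigl\{\mathcal G(y,\bar w)+\frac{\|y-z+\lambda_k\bar v\|^2}{2\lambda_k}\Bigr\}. \tag{3.2}$$

By (2.1) and convexity, $\Phi^*(\bar w)<\infty$. The minimum is attained by strong convexity.

**Proposition 3.2** *Let $T$ be $\vartheta$-proximal and let $\eta=1/500$. Every call of $\mathcal P_k(z,u)$ satisfies*

$$g+\eta\operatorname{Var}(v)\le\alpha^{-1}\operatorname{Var}(e)+\eta\|u-\bar v\|^2+\tfrac12\bigl(\vartheta\|w\|_\pi^2+\|e\|_\pi^2\bigr). \tag{3.3}$$

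*Proof* For $k=0$ the variances vanish, and the choice $y=Tz$ in (3.2) gives (3.3).

Let $k\ge1$, and assume (3.3) for $k-1$. Write $\Lambda=\lambda_k$ and $\lambda=\lambda_{k-1}=\alpha^2\Lambda$. In the $n$th inner call, let $W_n$ and $E_n$ be the means of the true residuals and of the errors, so that $V_n=W_n+E_n$. Let $g_n$ be the quantity (3.2) for this call, and let $y_{n+1}$ be its minimizer. With $r_n=y_{n+1}-b_{n+1}$ and $\varepsilon_n=\mathcal G(y_{n+1},W_n)$, we have

$$\lambda g_n=\varepsilon_n+\frac{\|r_n\|^2}{2\lambda}. \tag{3.4}$$

Step 1: *Removal of the mean error.*

Let

$$y^*=\operatorname{prox}_{\Lambda\Phi}(z-\Lambda\bar e),\qquad v^*=(z-y^*)/\Lambda,\qquad w^*=v^*-\bar e.$$

Then $w^*\in\partial\Phi(y^*)$. We replace $\Phi$ by the function $\tilde\Phi$ of Lemma 2.3 and translate the variables, keeping their names:

- subtract $y^*$ from $y_n$ and $b_n$;
- subtract $v^*$ from $u$, $s_n$, $V_n$ and $\bar v$;
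- subtract $w^*$ from $W_n$ and $\bar w$;
- subtract $\bar e$ from $E_n$.

The quantities $r_n$, $\varepsilon_n$, $V_n-V_{n-1}$ and $d:=\|u-\bar v\|$ are unchanged. The relations $V_n=W_n+E_n$ and $s_{n+1}=qs_n+\alpha V_n$ still hold. Before translation, (3.1) gives $b_{n+1}=qb_n+\alpha(z-\Lambda s_{n+1})$. Therefore we now have

$$b_0=-\Lambda s_0,\qquad b_{n+1}=qb_n-\alpha\Lambda s_{n+1},\qquad \bar w=\bar v=\sum\omega_nV_n.$$

Moreover $\Phi\ge0$, $\Phi^*\ge0$ and $\Phi(0)=0$. Testing (3.2) at the original point $y^*$ gives

$$g\le\Phi^*(\bar v)/\Lambda+\tfrac12\|\bar v\|^2. \tag{3.5}$$

Put $\mathcal V=\sum\omega_n\|V_n\|^2$, $\mathcal E=\sum\omega_n\|E_n\|^2$ and $\bar g=\sum\omega_ng_n$. Let $\operatorname{Var}_n$ denote the variance within the $n$th inner call. The law of total variance gives

$$\operatorname{Var}(e)=\mathcal E+\sum\omega_n\operatorname{Var}_n(e),\qquad \operatorname{Var}(v)\le\mathcal V+\sum\omega_n\operatorname{Var}_n(v). \tag{3.6}$$

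Step 2: *An inequality for one iteration.*

Set $y_0=0$ and $r_{-1}=y_0-b_0=\Lambda s_0$. The definition of $\varepsilon_n$ and the Fenchel-Young inequality at $(y_n,W_n)$ give

$$\begin{aligned}\Phi(y_{n+1})-q\Phi(y_n)+\alpha\Phi^*(W_n)&\le\varepsilon_n+\langle W_n,y_{n+1}-qy_n\rangle\\&=\varepsilon_n-\alpha\Lambda\langle W_n,s_{n+1}\rangle+\langle W_n,r_n-qr_{n-1}\rangle.\end{aligned}$$

Square the identity $qs_n=s_{n+1}-\alpha V_n$, and use $2\langle E_n,s_{n+1}\rangle\le\|E_n\|^2+\|s_{n+1}\|^2$. This yields

$$2\alpha\langle W_n,s_{n+1}\rangle\ge q\|s_{n+1}\|^2-q^2\|s_n\|^2+\alpha^2\|V_n\|^2-\alpha\|E_n\|^2.$$

By Young's inequality and $\|W_n\|^2\le2\|V_n\|^2+2\|E_n\|^2$,

$$\langle W_n,r_n-qr_{n-1}\rangle\le\frac\lambda4\bigl(\|V_n\|^2+\|E_n\|^2\bigr)+\frac4\lambda\bigl(\|r_n\|^2+q\|r_{n-1}\|^2\bigr).$$

Define

$$U_n=\Phi(y_n)+\frac{q\Lambda}2\|s_n\|^2+\frac4\lambda\|r_{n-1}\|^2.$$

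The three inequalities and (3.4) give

$$U_{n+1}-qU_n+\alpha\Phi^*(W_n)+\frac\lambda4\|V_n\|^2\le16\lambda g_n+\alpha\Lambda\|E_n\|^2. \tag{3.7}$$

Step 3: *Summation over one level.*

We have $tU_0\le5\alpha^2\Lambda\|s_0\|^2$. Multiply (3.7) by $q^{m-1-n}=(1-t)\omega_n/\alpha$, sum over $n$, and divide by $\Lambda$. By the convexity of $\Phi^*$,

$$\frac q2\|s_m\|^2+(1-t)\Bigl(\frac{\Phi^*(\bar v)}\Lambda+\frac\alpha4\mathcal V\Bigr)\le5\alpha^2\|s_0\|^2+16\alpha\bar g+\mathcal E.$$

Since $s_m=\bar v+t(s_0-\bar v)$, we have $\|s_m\|^2\ge\frac12\|\bar v\|^2-t^2d^2$. Also $\|s_0\|^2\le2d^2+2\|\bar v\|^2$. Using $q/4-10\alpha^2\ge1/6$, $1-t\ge4/5$ and (3.5), we obtain

$$\frac g3+\frac\alpha5\mathcal V\le11\alpha^2d^2+16\alpha\bar g+\mathcal E.$$

Divide by $16\alpha$. As $48\alpha\le1$, it follows that

$$g+\frac{\mathcal V}{80}\le\bar g+\alpha^{-1}\mathcal E+\alpha d^2. \tag{3.8}$$

Step 4: *The induction.*

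We have $\omega_{n+1}=\omega_n/q$, $\omega_0\le\alpha^4$ and $\|\bar v\|^2\le\mathcal V$. Hence

$$\sum\omega_n\|V_{n-1}-V_n\|^2\le(2+2/q)\mathcal V+2\omega_0\|s_0\|^2\le5\mathcal V+\alpha d^2.$$

Averaging the induction hypothesis over the inner calls therefore gives

$$\bar g+\eta\sum\omega_n\operatorname{Var}_n(v)\le\alpha^{-1}\sum\omega_n\operatorname{Var}_n(e)+\eta(5\mathcal V+\alpha d^2)+\tfrac12\bigl(\vartheta\|w\|_\pi^2+\|e\|_\pi^2\bigr).$$

The last term refers to the original residuals and errors. Add this inequality to (3.8). Since $1/80-5\eta\ge\eta$ and $\alpha(1+\eta)\le\eta$, the relations (3.6) give (3.3). □

*Proof of Theorem* 3.1 Choose $\alpha$ so small that $\alpha^{-2}\ge m^\beta$. This is possible because $\beta<2$.

Step 1: *The case $\vartheta\le10^{-3}$.*

Run $\mathcal P_k(x_0,0)$ and write $\lambda=\lambda_k$. Let $p=P_{F(T)}x_0$, let $y$ attain (3.2), and put $r=y-x_0+\lambda\bar v$. Since $p$ minimizes $\Phi$, we have $\mathcal G(y,\bar w)\ge\langle\bar w,p-y\rangle$. Thus

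$$\lambda g\ge\langle\bar w,p-x_0+\lambda\bar v-r\rangle+\frac{\|r\|^2}{2\lambda}\ge-R\|\bar w\|+\frac\lambda2\bigl(\|\bar v\|^2-\|\bar e\|^2\bigr).$$

Insert this into (3.3) with $u=0$. Because $\frac12-\eta\ge\eta$, we get

$$\eta\|v\|_\pi^2\le\bigl(\alpha^{-1}+\tfrac12\bigr)\|e\|_\pi^2+\frac\vartheta2\|w\|_\pi^2+\frac R\lambda\|w\|_\pi.$$

Now $\|v\|_\pi^2\ge\frac12\|w\|_\pi^2-\|e\|_\pi^2$ and $(\eta-\vartheta)/2\ge1/2000$. Therefore

$$\|w\|_\pi^2\le4000\alpha^{-1}\|e\|_\pi^2+2000R\lambda^{-1}\|w\|_\pi.$$

With $M_0=64\alpha^{-1/2}$, this implies

$$\|w\|_\pi\le M_0\|e\|_\pi+2000R/\lambda_k. \tag{3.9}$$

Step 2: *The case $\vartheta=2$.*

Put $c=1-1/2000$. For $z\in H$, let $Sz$ be the fixed point of the contraction $y\mapsto T((1-c)z+cy)$. Then $S$ is nonexpansive and $F(S)=F(T)$. The point $\xi=(1-c)z+cSz$ satisfies

$$T\xi=Sz,\qquad \xi-T\xi=(1-c)(z-Sz).$$

Dividing (2.1) at $\xi$ by $1-c$ shows that $S$ is $10^{-3}$-proximal.

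Let $J$ be the least integer with $c^J\le1/(2M_0)$. Apply Step 1 to $S$, and approximate each required value $Sz$ as follows. Start from $y_0=z$. For $0\le j<J$, let $y_{j+1}$ be the value of the next mapping $T_i$ at $\xi_j=(1-c)z+cy_j$. Use $y_J$ in place of $Sz$.

Let $\delta$ be the sum of the norms of the $J$ errors incurred. Then

$$\|y_j-Sz\|\le c^j\|z-Sz\|+\delta,$$

and consequently

$$\|\xi_j-T\xi_j\|\le\|\xi-T\xi\|+2\|\xi_j-\xi\|\le2\|z-Sz\|+2\delta.$$

By (3.9) and the choice of $J$, the root mean squares over the $m^k$ points $z$ satisfy

$$\|z-Sz\|_\pi\le2M_0\|\delta\|_\pi+4000R/\lambda_k.$$

Divide the weight of each $z$ equally among its $J$ evaluations. Then $\|\delta\|_\pi\le J\|e\|_\pi$ by the Cauchy-Schwarz inequality. We obtain a $Jm^k$-step scheme with

$$\|w\|_\pi\le(4M_0+2)J\|e\|_\pi+8000R/\lambda_k. \tag{3.10}$$

For $N\ge J$, take the largest $k$ with $Jm^k\le N$, and give any remaining steps weight zero. Then $\lambda_k\ge m^{k\beta}\ge(N/(Jm))^\beta$. For $N<J$, put all the weight on $x_0$ and use $\|w_0\|\le2R$. □

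### 3.2 An algorithm of fractional order

To treat large relative errors we need $M$ close to $1$. For $N\ge2$, put $q=N^{-4/N}$ and $r=\sqrt q$, and let $\pi_n$ be proportional to $q^{-n}$ for $0\le n<N$. Consider

$$x_{n+1}=x_0-hr\sum_{j=0}^n\binom{j+\beta-1}{j}q^j\,(x_{n-j}-T_{n-j}x_{n-j}). \tag{3.11}$$

For $\beta=1$ this reads $x_{n+1}=(1-q)x_0+(q-hr)x_n+hrT_nx_n$, which has the form (1.3) with $C=H$, constant parameters and the anchor $x_0$. We take $\beta>1$. The proof uses the frequency-domain approach of [13, 14, 20] with a multiplier of fractional order.

**Theorem 3.3** *In each of the following cases there are $h,K>0$, depending only on $\beta$ and $M$, such that* (3.11) *satisfies*

$$\|w\|_\pi\le M\|e\|_\pi+KR\Bigl(\frac{\ln N}N\Bigr)^\beta$$

*for all $N\ge2$, all $x_0\in H$ and all mappings $T_n:H\to H$.*

(a) *$1<\beta<3/2$, $M>1/\cos((\beta-1)\pi)$, $F(T)\ne\emptyset$, and $T$ is $\vartheta_0$-proximal, where $\vartheta_0>0$ is a constant depending only on $\beta$ and $M$.*

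(b) *$1<\beta<2$, $M>1/\sin(\beta\pi/2)$, and $Tx=x-B(x-p)$, where $p\in H$ and $B$ is self-adjoint with $0\le B\le I$.*

*Proof* Let $\lambda=hr(1-q)^{-\beta}$, which is the sum over all $j\ge0$ of the coefficients in (3.11). Put

$$y^*=\operatorname{prox}_{(1+\lambda)\Phi}x_0,\qquad w^*=\frac{x_0-y^*}{1+\lambda}\in\partial\Phi(y^*),\qquad x^*=y^*+w^*=x_0-\lambda w^*.$$

In case (b), $\Phi$ is chosen so that $T=\operatorname{prox}_\Phi$. Since $\operatorname{prox}_{(1+\lambda)\Phi}$ is firmly nonexpansive and fixes $F(T)$, we have $\|w^*\|\le R/\lambda$.

For $n<0$, set $x_n=x_0$, $w_n=w_0$, $v_n=0$ and $e_n=-w_0$. For all integers $n<N$, define

$$X_n=r^{-n}(x_n-x^*),\qquad W_n=r^{-n}(w_n-w^*),\qquad V_n=r^{-n}(v_n-w^*),$$

and $Y_n=X_n-W_n=r^{-n}(Tx_n-y^*)$. These sequences are square summable. We write $\|\cdot\|_-$ for the $\ell^2$ norm over $n<N$.

Let $D$ be the delay, $(DX)_n=X_{n-1}$. If $f$ is analytic near the closed unit disc, then $f(D)$ is causal, and its norm is at most the supremum norm of $f$. Equation (3.11) becomes

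$$X=-G(D)V,\qquad G(z)=hz(1-rz)^{-\beta}.$$

We shall prove that

$$s\|W\|_-\le\|V-W\|_-+\sqrt{2\vartheta_0/h}\,\bigl\|(r^{-n}w_n)\bigr\|_- \tag{3.12}$$

for constants $s\in(0,1)$ and $\vartheta_0\ge0$ with $s-\sqrt{2\vartheta_0/h}=1/M$.

Step 1: *Proof of* (3.12) *in case* (a).

Put $a=\beta-1$, choose $s\in(1/M,\cos\pi a)$, and define

$$\theta_0=\arccos s-\pi a,\qquad h=\tfrac12\sin^2\theta_0\,\sin\tfrac{\pi a}2,\qquad \vartheta_0=\tfrac h2(s-1/M)^2.$$

Write $(1-z)^a=\sum_kp_kz^k$, with $p_k=0$ for $k<0$. Then $p_0=1$, $p_1=-a$, the sequence $(-p_k)_{k\ge1}$ is positive and decreasing, and $\sum_kp_k=0$. Consider

$$\Sigma=\sum_{n<N}\bigl\langle((1-rD)^aW)_n,((1-rD)Y)_n\bigr\rangle=\sum_{i,j<N}\Lambda_{ij}\langle w_i-w^*,Tx_j-y^*\rangle,$$

where

$$\Lambda_{ij}=q^{-i}\bigl(p_{j-i}-q\,p_{j+1-i}\mathbf 1_{\{j<N-1\}}\bigr).$$

This matrix is absolutely summable, its off-diagonal entries are nonpositive, and $\Lambda_{ii}\le2q^{-i}$. Its row and column sums are

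$$\sum_j\Lambda_{ij}=(1-q)q^{-i}\sum_{k=0}^{N-1-i}p_k\ge0,\qquad \sum_i\Lambda_{ij}=(1-q)^aq^{-j}\mathbf 1_{\{j=N-1\}}\ge0.$$

Lemma 2.4 gives

$$\Sigma\ge-\vartheta_0\bigl\|(r^{-n}w_n)\bigr\|_-^2. \tag{3.13}$$

Next we extend the sequences to $\mathbb Z$. Extend $(1-rD)^aW$ by zero for $n\ge N$, and apply $(1-rD)^{-a}$ to obtain an extension of $W$. Put $V_n=W_n$ for $n\ge N$, and put $Y=-G(D)V-W$. The extensions are square summable, and by causality the terms with $n<N$ are unchanged.

Let $\hat W(z)=\sum W_nz^n$ for $z=e^{i\theta}$, $|\theta|\le\pi$, with values in the complexification of $H$. Define $\hat V$ in the same way, and put $\nu(z)=(1-r\bar z)^a(1-rz)$. By Parseval's identity, the quantity

$$\frac{2s}h\Sigma+s^2\|W\|_{\ell^2(\mathbb Z)}^2-\|V-W\|_-^2 \tag{3.14}$$

is the mean over the unit circle of

$$-\Bigl(1-s^2+\frac{2s}h\operatorname{Re}\nu\Bigr)\|\hat W\|^2+2\operatorname{Re}\Bigl\langle\hat W,\Bigl(1-\frac sh\nu G\Bigr)\hat V\Bigr\rangle-\|\hat V\|^2.$$

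Here $\nu G=he^{i\chi}$ with $\chi=\theta-2a\arg(1-rz)$. Maximizing over $\hat V$ bounds the integrand by

$$2s\bigl(s-\cos\chi-h^{-1}\operatorname{Re}\nu\bigr)\|\hat W\|^2.$$

Since $|\arg(1-rz)|<\pi/2$, we have

$$|\chi|\le|\theta|+\pi a,\qquad \operatorname{Re}\nu\ge|1-rz|^\beta\sin\tfrac{\pi a}2.$$

If $|\theta|\le\theta_0$, then $\cos\chi\ge s$. Otherwise $|1-rz|\ge\sin\theta_0$, and so $h^{-1}\operatorname{Re}\nu\ge2$. Hence (3.14) is nonpositive. Together with (3.13), this proves (3.12).

Step 2: *Proof of* (3.12) *in case* (b).

Take $s=1/M$, $\vartheta_0=0$, $\theta_0=\pi-\arcsin s-\beta\pi/2\in(0,\pi/2)$ and $h=\frac12\sin^2\theta_0$. We claim that

$$|1+\tau G(z)|\ge s|\tau G(z)|\qquad(|z|\le1,\ 0\le\tau\le1).$$

We may assume $\tau z\ne0$. If $|\arg z|\le\theta_0$, then $1/(\tau G(z))$ lies in the sector $|\arg\zeta|\le\pi-\arcsin s$, whose distance from $-1$ is $s$. Otherwise $|1-rz|\ge\sin\theta_0$, so $|\tau G(z)|\le\frac12$. This proves the claim.

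By the spectral theorem, $I+G(z)B$ is invertible on the closed disc, and $\|(I+G(z)B)^{-1}G(z)B\|\le1/s$. Since $Tx^*=y^*$, we have $W=BX$. Therefore

$$(I+G(D)B)W=-G(D)B(V-W),$$

and (3.12) follows by causality.

Step 3: *Conclusion.*

Divide the weights $q^{-n}$ by $\sum_{0\le n<N}q^{-n}$. The negative indices then have total weight $1/(N^4-1)\le2N^{-4}$. By (3.12) and the triangle inequality,

$$M^{-1}\|w\|_\pi\le\|e\|_\pi+\sqrt2N^{-2}\|w_0\|+2\|w^*\|.$$

Finally, $\|w_0\|\le2R$ and $\|w^*\|\le R(1-q)^\beta/(hr)$, where $r>1/3$ and $1-q\le4N^{-1}\ln N$. □

### 3.3 Relative perturbations and a lower bound

Let $\hat x$ denote an iterate at which the observed residual $\|v_n\|$ is smallest.

**Corollary 3.4** *Let $F(T)\ne\emptyset$, $0\le\sigma<1$ and $1<\beta<2$. Assume one of the following:*

(A1) *$T$ is $2$-proximal and $\sigma\le1/(2M)$, with $M=M(\beta)$ from Theorem* 3.1.

(A2) *$\beta<1+\frac1\pi\arccos\sigma$, and $T$ is $\vartheta_0$-proximal for a sufficiently small $\vartheta_0=\vartheta_0(\beta,\sigma)>0$. This includes all gradient and proximal mappings.*

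(A3) *$\beta<1+\frac2\pi\arccos\sigma$, and $T$ is as in Theorem* 3.3(b).

*Then there are a constant $K'$ and, for each $N\ge2$, an $N$-step scheme, both independent of $T$, for which the following statements hold.*

(a) *If $\|e_n\|\le\sigma\|w_n\|+\delta$ for all $n<N$, where $\delta\ge0$, then*

$$\|\hat x-T\hat x\|\le K'(RN^{-\beta}+\delta).$$

(b) *Suppose that* (1.4) *holds and that, for some $\kappa\ge1$, $\operatorname{dist}(x,F(T))\le\kappa\|x-Tx\|$ for all $x\in H$. Restart the scheme from $\hat x$ every $N=\max\{2,\lceil(2K'\kappa)^{1/\beta}\rceil\}$ steps. Then the iterates converge strongly to a fixed point of $T$. For $0<\varepsilon\le\frac12$, the restart points are within $\varepsilon R$ of $F(T)$ after $O(\kappa^{1/\beta}\ln\frac1\varepsilon)$ evaluations.*

*Proof* In each case (1.6) holds with $\sigma M<1$. Under (A2) or (A3), this follows from Theorem 3.3 with a slightly larger exponent, which absorbs the logarithm. Hence

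$$\min_n\|w_n\|\le\|w\|_\pi\le\frac{KRN^{-\beta}+M\delta}{1-\sigma M}.$$

The choice of $\hat x$ gives $(1-\sigma)\|\hat x-T\hat x\|\le(1+\sigma)\min_n\|w_n\|+2\delta$. This proves (a).

In (b), each run at least halves the distance to $F(T)$, by (a). Let $p$ be the fixed point nearest to the starting point of a run. Since $\|v_n\|\le4\|x_n-p\|$, induction in (1.5) shows that the run stays within a fixed multiple of its initial distance to $F(T)$ from its starting point. The diameters of the runs therefore decay geometrically. So the iterates form a Cauchy sequence, and its limit lies in $F(T)$. □

**Remark 3.5** In (3.10) we have $M=O(\alpha^{-1/2}\ln\alpha^{-1})$, and the exponent is $2\ln\alpha^{-1}/\ln m$. For small $\sigma>0$ we may take $\alpha=\sigma$. This gives the exponent

$$\beta=2-O\Bigl(\frac{\ln\ln(1/\sigma)}{\ln(1/\sigma)}\Bigr).$$

**Corollary 3.6** *There is one algorithm with the following property. If $T$ is $2$-proximal, $F(T)\ne\emptyset$, and $\|e_n\|\le\sigma_n\|w_n\|$ for some sequence $\sigma_n\to0$, then*

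$$\min_{n<N}\|x_n-Tx_n\|=O(N^{-\beta})\quad\text{for every }\beta<2.$$

*The algorithm does not use the sequence $(\sigma_n)$.*

*Proof* In stage $k$, run from $x_0$ the $2^k$-step schemes of Theorem 3.1 with exponents $\beta_j=2-1/(j+1)$, $1\le j\le k$. The first $k$ stages use at most $k2^{k+1}$ evaluations. Fix $j$ with $\beta_j>\beta$. In all late stages $\sigma_n\le1/(2M(\beta_j))$, so stage $k$ contains an iterate with residual $O(2^{-k\beta_j})$. The assertion follows. □

That relative errors obstruct full acceleration already for quadratic functions is due to Vasin and Gasnikov [16]. We need a version for residuals and arbitrary deterministic methods, so we include a direct proof. It uses the resisting oracle technique of [8].

**Theorem 3.7** *Let $\dim H=\infty$, $0<\sigma<1$, $\kappa>1$ and $N\ge1$. Put*

$$\beta_\sigma=1+\tfrac2\pi\arccos\sigma,\qquad r=\frac{\kappa^{1/\beta_\sigma}-1}{\kappa^{1/\beta_\sigma}+1}.$$

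*Consider any method in which $x_n$ is a function of $x_0,v_0,\dots,v_{n-1}$. There are a mapping $Tx=x-B(x-p)$, with $p\ne x_0$, $B$ self-adjoint and $\kappa^{-1}I\le B\le I$, and evaluations satisfying* (1.4), *such that*

$$\|x_n-p\|\ge r^n\|x_0-p\|\qquad(0\le n\le N).$$

*For $\kappa=(2N+1)^{\beta_\sigma}$, this gives $\|x_n-Tx_n\|\ge e^{-1}(2N+1)^{-\beta_\sigma}R$ for all $n\le N$.*

*Proof* We may assume $x_0=0$. Write $\beta=\beta_\sigma$. Let $\mathcal H$ be the real Hilbert space of $L^2$ functions on the unit circle with real Fourier coefficients. Let $\mathcal H_n$ be the closed span of $\{z^j:j\in\mathbb Z,\ j<n\}$. Define

$$\xi=\frac1{1-rz},\qquad b=\frac{|1-rz|^\beta}{(1+r)^\beta},\qquad \tilde b=\sqrt{1-\sigma^2}\,\frac{(1-rz)(1-r\bar z)^{\beta-1}}{(1+r)^\beta}.$$

Then $\kappa^{-1}\le b\le1$. Also $\tilde b=\sqrt{1-\sigma^2}\,be^{i\chi}$ with $|\chi|\le(2-\beta)\pi/2=\arcsin\sigma$, and therefore $|\tilde b-b|\le\sigma b$. For $n\ge0$ and $f\in\mathcal H_n$, inspection of the Fourier coefficients gives

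$$\tilde b(f-\xi)\in\mathcal H_{n+1},\qquad \|f-\xi\|\ge r^n\|\xi\|. \tag{3.15}$$

We build a linear isometry $\iota$ from a growing finite-dimensional subspace of $H$ into $\mathcal H$, starting from $\{0\}$. Before step $n$, its range lies in $\mathcal H_n$. Extend $\iota$ to $x_n$, keeping its range in the infinite-dimensional space $\mathcal H_n$. Since $\dim H=\infty$, we can extend it again by adjoining $f_n=\tilde b(\iota x_n-\xi)\in\mathcal H_{n+1}$ to its range. Answer $v_n=\iota^{-1}f_n$.

After step $N$, extend $\iota^{-1}$ to a linear isometry $U:\mathcal H\to H$. Set $p=U\xi$ and $B=UbU^*+I-UU^*$. Then $w_n=Ub(\iota x_n-\xi)$, so (1.4) holds, and (3.15) gives the distance estimate. For the last assertion, $r=N/(N+1)$, so that $r^N\ge e^{-1}$. □

**Remark 3.8** Let $\dim H=\infty$, and suppose that (1.6) holds for all $N$ and all affine gradient mappings, with $1<\beta\le2$. Theorem 3.7 forces $\beta\le\beta_\sigma$ whenever $0<\sigma<1$ and $\sigma M<1$. Hence

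$$M\sin(\beta\pi/2)\ge1.$$

Thus Theorem 3.1 fails for $\beta=2$. The thresholds in Theorem 3.3(b) and (A3) cannot be improved either. At $\sigma=1$ no method can work, since $T_n=I$ then satisfies (1.4).

### 3.4 The split feasibility problem

As in [3, 4], let $d_\rho(C',C)=\sup_{\|x\|\le\rho}\|P_{C'}x-P_Cx\|$. For nonempty closed convex sets $C_n\subset H_1$ and $Q_n\subset H_2$, put

$$T_n=P_{C_n}\bigl(I-\gamma A^*(I-P_{Q_n})A\bigr).$$

**Theorem 3.9** *Assume that* (1.1) *is consistent, let $T$ be given by* (1.2), *and let $1<\beta<2$. Generate $x_0,\dots,x_{N-1}$ by the scheme of Theorem* 3.1. *If $\rho$ bounds $\|Ax_n\|$ and $\|x_n-\gamma A^*(I-P_Q)Ax_n\|$ for all $n<N$, then*

$$\min_{n<N}\|x_n-Tx_n\|\le\frac{KR}{N^\beta}+M\max_{n<N}\bigl\{d_\rho(C_n,C)+\gamma\|A\|d_\rho(Q_n,Q)\bigr\},$$

*where $K$ and $M$ depend only on $\beta$.*

*Proof* The mapping $T$ is $2$-proximal by Example 2.2(b), with $\psi=\frac12\operatorname{dist}(A\cdot,Q)^2$ and $\varphi$ the indicator function of $C$. As in the proof of [4, Theorem 3.9], the nonexpansiveness of $P_{C_n}$ gives

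$$\|e_n\|\le d_\rho(C_n,C)+\gamma\|A\|d_\rho(Q_n,Q).$$

Now apply Theorem 3.1. □

The perturbations enter through their maximum, and no summability is required. The conclusion concerns residuals, so it complements the strong convergence theorem of [4]. The radius $\rho$ may depend on the run.

### 3.5 The multiple-sets split feasibility problem

Let $\Gamma$ be the set of $x\in H_1$ with $x\in C_i$ and $A_jx\in Q_j$, for finitely many nonempty closed convex sets $C_i,Q_j$ and bounded linear operators $A_j$. For positive weights $\bar\alpha_i,\bar\beta_j$, the proximity function

$$\psi(x)=\frac12\sum_i\bar\alpha_i\operatorname{dist}(x,C_i)^2+\frac12\sum_j\bar\beta_j\operatorname{dist}(A_jx,Q_j)^2$$

has an $L$-Lipschitz gradient, where $L=\sum_i\bar\alpha_i+\sum_j\bar\beta_j\|A_j\|^2$. Let $\psi_n$ be the proximity function of perturbed sets. Put $T=I-L^{-1}\nabla\psi$ and $T_n=I-L^{-1}\nabla\psi_n$.

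**Corollary 3.10** *Assume that $\Gamma\ne\emptyset$ and that $2\psi\ge\mu\operatorname{dist}(\cdot,\Gamma)^2$ on $H_1$ for some $\mu\in(0,L]$. Let $0\le\sigma<1$ and $1<\beta<1+\frac1\pi\arccos\sigma$. Suppose that, along the restarted scheme of Corollary* 3.4(b) *with $\kappa=2L/\mu$,*

$$\|\nabla\psi_n(x_n)-\nabla\psi(x_n)\|\le\sigma\|\nabla\psi(x_n)\|.$$

*Then the iterates converge strongly to a point of $\Gamma$. For $0<\varepsilon\le\frac12$, the distance of the restart points to $\Gamma$ is reduced by the factor $\varepsilon$ within $O((L/\mu)^{1/\beta}\ln\frac1\varepsilon)$ evaluations.*

*Proof* We have $F(T)=\Gamma$. By convexity, $\psi(x)\le\|\nabla\psi(x)\|\operatorname{dist}(x,\Gamma)$. Hence $\operatorname{dist}(x,\Gamma)\le(2L/\mu)\|x-Tx\|$, and Corollary 3.4(b) applies under (A2). □

## 4 Numerical examples

**Example 4.1** Let $\psi$ be smooth and strongly convex with condition number $\kappa$, and let its gradient be known with relative error $\sigma$. Table 1 lists exponents $p$ in the complexity $O(\kappa^p\ln\frac1\varepsilon)$. In the last two columns, every exponent larger than the one shown is attained by Corollary 3.4. By Theorem 3.7, the entries of the last column cannot be lowered in infinite dimensions.

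**Table 1 Exponents of the condition number**

| $\sigma$ | Gradient descent | Algorithm (3.11), general $\psi$ | Algorithm (3.11), quadratic $\psi$ |
|---|---|---|---|
| $1/2$ | $1$ | $3/4$ | $3/5$ |
| $1/\sqrt2$ | $1$ | $4/5$ | $2/3$ |
| $\sqrt3/2$ | $1$ | $6/7$ | $3/4$ |

For instance, let $\sigma=1/2$ and $\beta=5/4$. In Theorem 3.3(a) we may take $M=1.8$ and $s=\cos(3\pi/10)$. Then $h=\frac12\sin^2\frac\pi{20}\sin\frac\pi8\approx0.0047$, and the binomial coefficients in (3.11) begin $1,\frac54,\frac{45}{32},\frac{195}{128}$.

As $\sigma\to0$, the exponent for general $\psi$ in Table 1 tends to $2/3$, whereas that of the nested algorithm tends to the optimal value $1/2$. All these values come from the proved estimates. The constants have not been optimized, and we make no claim about performance at moderate condition numbers.
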